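# Poisson empirical Bayes estimation of the above-average sum under unequal exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The above-average sum is the number of units whose Poisson count exceeds its own unobserved mean. Favaro, Fortini and Jana showed that it cannot in general be estimated with bounded regret, and their positive results require stability conditions on the unknown mixing distribution. We ask whether this obstruction persists when the units are observed for different, known lengths of time. We first find the exact limit of the minimax regret divided by the sample size. It is $1/(4e^2)$ for equal exposures, and it is zero exactly when the exposure distribution has no atoms. We then show that bounded regret can hold with no condition on the mixing distribution. For smooth exposure distributions this is governed by the moment ratio $\|t\|_{2k}/(k\|t\|_k)$ of the exposure $t$, with sharp critical value $1/(2e)$. Every lognormal distribution allows bounded regret, and no Gamma or Weibull distribution does. For Gamma exposures and intensities in a compact interval, the transition to bounded regret occurs where the smallest variance-to-mean ratio of a count, given its intensity, equals two. Below the transition we determine the exact polynomial exponent. One estimate, which uses neither the exposure distribution nor a tuning parameter, attains all the upper bounds.

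## 1 Introduction

### 1.1 Problem setting

Consider $n$ units. Unit $i$ has an unobserved intensity $\theta_i$, is followed for an observed exposure $t_i$, and produces a count $X_i$. The triples are i.i.d., with
$$
X_i\mid t_i,\theta_i\sim\mathrm{Poisson}(t_i\theta_i),\qquad \theta_i\sim G,\qquad t_i\sim W,\qquad t_i\text{ independent of }\theta_i .
$$
Here $W$ is a distribution on $(0,\infty)$. The unknown mixing distribution $G$ belongs to $\mathcal P(\Theta)$, the class of all distributions on a nondegenerate closed interval $\Theta\subseteq\mathbb R_+$. Our target is the above-average sum
$$
S_n=\sum_{i=1}^n I(X_i>t_i\theta_i).
$$
For a pool of motorists, $t_i$ is the time insured or the distance driven, and $S_n$ counts those who had more accidents than their own expectation.

The oracle Bayes estimate is $\hat S_n(G)=\sum_i\mathbb P_G(X_i>t_i\theta_i\mid X_i,t_i)$. Following Favaro, Fortini and Jana (2026), we measure regret at the $\sqrt n$ scale:
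$$
\mathrm{Reg}_n(\hat S,\Theta)=\sup_{G\in\mathcal P(\Theta)}\frac1n\,\mathbb E_G\big[(\hat S-\hat S_n(G))^2\big],\qquad 
\mathrm{Reg}_n^*(\Theta)=\inf_{\hat S}\mathrm{Reg}_n(\hat S,\Theta).
$$
The infimum runs over all functions of $(X_i,t_i)_{i\le n}$, including those that depend on $W$. The trivial estimate has regret of order $n$, while bounded regret means that $S_n$ is estimated within $O(\sqrt n)$.

### 1.2 Background on empirical Bayes estimation of sums

The "$u,v$" method of Robbins (1988) estimates a sum $\sum_i u(X_i,\theta_i)$ by an observable sum $\sum_i v(X_i)$ with the same expectation under every $G$. Zhang (2005) proved that such estimates are efficient when they exist, and that no regular $\sqrt n$-consistent estimate exists otherwise. Favaro and Fortini (2026) developed recursive plug-in estimates.

The closest work is Favaro, Fortini and Jana (2026), who treat equal exposures, $t_i\equiv1$. With a training sample of size comparable to $n$, their Theorem 5.1 bounds the minimax regret for the above-average sum below by a multiple of $\sqrt n$. Their upper bounds assume local mass and representation conditions on the class of mixing distributions, and their concrete example is a known finite support. They ask for conditions that are broader and easier to verify.

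Related work concerns the mixing distribution and its linear functionals. Loh and Zhang (1996) study mixing densities, and Fathallah (2026) lets a common exposure grow with $n$. Han, Martínez León and Qian (2026) obtain local guarantees for maximum likelihood over unrestricted mixing distributions. Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) reduce the estimation of a linear functional to a modulus of continuity, which Polyanskiy and Wu evaluate in several problems by complex analysis. To our knowledge, the effect of unequal exposures on the estimability of sums has not been studied.

We borrow several ideas. Choosing a linear estimate by minimizing worst-case bias and variance comes from the literature on linear functionals. Our unbiased estimates of exponentials are those of Good and Toulmin (1956). That the most precise observations can drive a deconvolution rate is known from Delaigle and Meister (2008). Smoothing a sawtooth by a random perturbation is the principle of dithering (Schuchman, 1964).

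### 1.3 Preview of our contributions

We show that conditions on the unobservable $G$ can be replaced by conditions on the distribution of the observed exposures.

Our first result holds for every $W$ and gives the limit of $\mathrm{Reg}_n^*/n$ in terms of the atoms of $W$. For equal exposures and the full class $\mathcal P([0,b])$, $b\ge1$, the minimax regret is $(1+o(1))\,n/(4e^2)$.

Our second result concerns bounded regret over *all* mixing distributions. It is impossible when $\|t\|_{2k}/(k\|t\|_k)$ has upper limit below $1/(2e)$. For smooth $W$ it is achieved when the lower limit exceeds an explicit constant, and the value $1/(2e)$ cannot be improved. In particular, lognormal exposures with any positive variance reduce the regret from order $n$ to $O(1)$.

Our third result treats Gamma exposures with rate $\beta$ and $\Theta=[a,b]$. The regret is bounded for $a>\beta$. For $a<\beta$ it grows polynomially, with an exponent given by a harmonic measure.

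### 1.4 Organization of the paper

Section 2 defines the estimate. Sections 3, 4 and 5 present the three results, and Section 6 discusses what remains open. All proofs are in the appendices.

## 2 Minimum-distance "$u,v$" estimation

### 2.1 The "$u,v$" equation

Write $p_x(\lambda)=e^{-\lambda}\lambda^x/x!$ and $E_\lambda v=\sum_x v(x)p_x(\lambda)$. Let $t\sim W$, $\bar W(y)=\mathbb P(t>y)$ and $\|t\|_k=(\mathbb E t^k)^{1/k}$. Define
$$
h(\lambda)=\sum_{x>\lambda}p_x(\lambda),\qquad \bar u(\theta)=\mathbb E\,h(t\theta).
$$
The function $h$ is a right-continuous sawtooth. It drops by $d_k=e^{-k}k^k/k!$ at each integer $k\ge1$, and its slope lies in $[0,1]$ elsewhere. By the Berry–Esseen theorem, $|h(\lambda)-1/2|\le C\lambda^{-1/2}$.

With exposures, the "$u,v$" equation reads
$$
\mathbb E[v(X,t)\mid\theta]=\bar u(\theta),\qquad\theta\in\Theta. \tag{1}
$$
On $\mathbb R_+$ it cannot hold conditionally on $t$, because $E_\lambda v$ is continuous in $\lambda$. Equation (1) asks for equality only on average over $t$, so units with long exposures can correct the bias incurred on the others.

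It is convenient to split off the part of $\bar u$ that $I(X>0)$ estimates:
$$
\bar u(\theta)=\mathbb P(X>0\mid\theta)-g(\theta),\qquad g(\theta)=\mathbb E\,h_1(t\theta),\qquad h_1(\lambda)=\sum_{1\le x\le\lambda}p_x(\lambda). \tag{2}
$$
The function $h_1$ vanishes on $[0,1)$ and is bounded away from zero on $[1,\infty)$. Hence, for an absolute constant $c>0$,
$$
c\,\mathbb P(t\theta\ge1)\le g(\theta)\le\mathbb P(t\theta\ge1). \tag{3}
$$

### 2.2 The estimate and its finite-sample guarantee

We solve (1) approximately at the observed exposures. For real sequences $v_1,\dots,v_n$, put
$$
D(v_{1:n})=\sup_{\theta\in\Theta}\Big[\sum_{i=1}^n\{E_{t_i\theta}v_i-h(t_i\theta)\}\Big]^2+2\sup_{\theta\in\Theta}\sum_{i=1}^nE_{t_i\theta}v_i^2 .
$$
This criterion is convex. Let $\hat v_{1:n}$ come within $1$ of its infimum over eventually constant rational sequences. That family is countable, so the choice can be made measurably. The *minimum-distance "$u,v$" estimate* is
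$$
\hat S^{\rm md}=\sum_{i=1}^n\hat v_i(X_i).
$$
It depends only on the data and on $\Theta$.

Call a measurable function $v(x,t)$ *admissible* if each sequence $v(\cdot,t)$ converges, or if $\Theta$ is compact and each $v(\cdot,t)$ grows at most geometrically. Put $\psi_\theta(t)=E_{t\theta}v(\cdot,t)$, and call $F(\theta)=\mathbb E\psi_\theta(t)$ the *mean* of $v$. Define the seminorm
$$
\|v\|_*=\Big\|\sup_{\theta\in\Theta}\big(E_{t\theta}|v(\cdot,t)|^2\big)^{1/2}\Big\|_2+\sup_{n\ge1}\frac1{\sqrt n}\Big\|\sup_{\theta\in\Theta}\Big|\sum_{i=1}^n\psi_\theta(t_i)-nF(\theta)\Big|\Big\|_2 .
$$

**Lemma 2.1.** *There is an absolute constant $C$ such that, for every $W$, every $n$ and every real admissible $v$ with mean $F$,*
$$
\mathrm{Reg}_n(\hat S^{\rm md},\Theta)^{1/2}\le\sqrt n\,\sup_\Theta|F-\bar u|+C(1+\|v\|_*).
$$

See Appendix A.1 for the proof. Our basic example is of Good–Toulmin type. For complex $s$ with $\operatorname{Re}s>0$, and $y\ge|s|^2/(2\operatorname{Re}s)$ with $\bar W(y)>0$, let
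$$
v_{s,y}(x,t)=(1-s/t)^x\,I(t>y)/\bar W(y).
$$
Here $|1-s/t|<1$ for $t>y$, and $\psi_\theta(t)=e^{-s\theta}I(t>y)/\bar W(y)$. Therefore
$$
v_{s,y}\text{ has mean }e^{-s\theta},\qquad \|v_{s,y}\|_*\le2\,\bar W(y)^{-1/2}. \tag{4}
$$

## 3 Large-sample guarantees for general exposure distributions

**Theorem 3.1.** *For any $W$ and $\Theta$, let*
$$
J=\sup_{\theta\in\Theta,\ \theta>\min\Theta}\ \sum_{k\ge1}d_k\,W(\{k/\theta\}).
$$
*Then $\mathrm{Reg}_n^*(\Theta)/n$ and $\mathrm{Reg}_n(\hat S^{\rm md},\Theta)/n$ both converge to $J^2/4$.*

See Appendix B for the proof. Thus $S_n/n$ can be estimated consistently, uniformly over all mixing distributions, if and only if $W$ has no atoms. For equal exposures and $\Theta=[0,b]$ with $b\ge1$, we have $J=1/e$.

## 4 Bounded regret over all mixing distributions

In this section $\Theta=\mathbb R_+$. For real $k\ge1$, define
$$
\Lambda_k=\frac{\|t\|_{2k}}{k\,\|t\|_k},
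$$
with $\Lambda_k=\infty$ when $\|t\|_{2k}=\infty$. This ratio does not depend on the unit of exposure.

### 4.1 Minimax lower bound

**Theorem 4.1.** *If $\limsup_{k\to\infty}\Lambda_k<1/(2e)$, then $\mathrm{Reg}_n^*(\mathbb R_+)\to\infty$.*

See Appendix C.1 for the proof. No regularity of $W$ is assumed. The theorem covers all bounded exposures and all Gamma and Weibull distributions, for which $\Lambda_k=O(1/k)$. Smoothness of $W$ is therefore not enough for bounded regret.

### 4.2 Finite-sample upper bounds

**Assumption 4.1.** The variable $\log t$ has a log-concave density. For some $\varphi\in(0,\pi]$, $A\ge1$ and $C<\infty$, the density $w$ of $t$ extends holomorphically to the sector $|\arg\zeta|<\varphi$, where it satisfies $|w(\zeta)|\le C\,w(|\zeta|/A)$.

The Gamma, Weibull, lognormal, Lomax and log-logistic families all satisfy this assumption.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds and that*
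$$
\liminf_{k\to\infty}\Lambda_k>\frac{A}{2e\sin^2(\varphi/2)}. \tag{5}
$$

*(a) Equation (1) has an explicit solution $v$ on $\mathbb R_+$, given in (11), with $\mathbb E\sup_xv(x,t)^2<\infty$.*

*(b) There is a constant $C_W$ such that $\mathrm{Reg}_n(\hat S^{\rm md},\mathbb R_+)\le C_W$ for all $n\ge1$.*

See Appendix C.2 for the proof. If $\log t$ is Gaussian with variance $s^2>0$, then
$$
|w(\zeta)|=e^{(\arg\zeta)^2/(2s^2)}w(|\zeta|),\qquad \Lambda_k=e^{s^2k/2}/k\to\infty,
$$
so the theorem applies. It also applies to Lomax and log-logistic exposures, for which $\Lambda_k=\infty$ eventually.

When $W$ is known, part (a) also gives prediction intervals. For every $G$, the error $n^{-1/2}\{\sum_iv(X_i,t_i)-S_n\}$ is a normalized sum of centered i.i.d. variables. Their variance is at most $\mathbb E\max\{v^2,(v-1)^2\}$, which can be estimated from the data.

The constants in the two theorems meet.

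**Proposition 4.1.** *For every $\Lambda>1/(2e)$ there is an exposure distribution with $\Lambda_k\to\Lambda$ and $\sup_n\mathrm{Reg}_n(\hat S^{\rm md},\mathbb R_+)<\infty$.*

See Appendix C.3 for the proof.

## 5 Gamma exposures

The obstruction in Theorem 4.1 comes from small intensities. For Gamma exposures we can say exactly how small.

Let $W$ be Gamma with shape $\alpha>0$ and rate $\beta>0$, and let $\Theta=[a,b]$ with $0<a<b<\infty$. Consider the convex planar domain
$$
\Omega=\bigcup_{\theta\in[a,b]}\{\zeta\in\mathbb C:|\zeta-\theta|^2<\beta\theta\}.
$$
It contains the origin exactly when $a<\beta$. Let $\omega$ be the harmonic function on $\Omega\setminus[a,b]$ with boundary values $0$ on $[a,b]$ and $1$ on $\partial\Omega$.

**Theorem 5.1.**

*(a) If $a<\beta$, then $0<\omega(0)<1$, and both $\mathrm{Reg}_n^*(\Theta)$ and $\mathrm{Reg}_n(\hat S^{\rm md},\Theta)$ equal $n^{1-\omega(0)+o(1)}$.*

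*(b) If $a=\beta$, then $\mathrm{Reg}_n(\hat S^{\rm md},\Theta)\le n^{o(1)}$.*

*(c) If $a>\beta$, then $\sup_n\mathrm{Reg}_n(\hat S^{\rm md},\Theta)<\infty$.*

See Appendix D for the proof. Since
$$
\operatorname{Var}(X\mid\theta)=(1+\theta/\beta)\,\mathbb E[X\mid\theta],
$$
the condition $a>\beta$ says that the exposure contributes more variance to each count than the Poisson noise does. Neither the threshold nor the exponent depends on $\alpha$.

## 6 Concluding remarks

The difficulty of the above-average sum depends on the design. With equal exposures, the jumps of all $n$ summands occur at the same intensities. Continuous exposures separate the jumps, which gives consistency. A sufficiently heavy smooth tail also supplies enough precisely observed units to remove the remaining bias at bounded cost.

Our results have several limits. They use the independence of exposure and intensity. We have not quantified $C_W$, and we expect it to be very large when the exposures are nearly equal. We do not decide whether the regret is bounded when $\Lambda_k\to1/(2e)$ or when $a=\beta$. We have not studied $\hat S^{\rm md}$ numerically.

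Two further questions are how far the analyticity in Assumption 4.1 can be weakened, and whether the nonparametric maximum likelihood plug-in estimate attains the same bounds.

## Appendix A: Proofs of Section 2

Constants $c,C$ may change from line to line and never depend on $n$.

### A.1 Proof of Lemma 2.1

Condition on the exposures. Then $\hat S^{\rm md}-\hat S_n(G)$ is a sum of independent terms, with total mean $\int\sum_i\{E_{t_i\theta}\hat v_i-h(t_i\theta)\}\,G(d\theta)$. Each oracle term has variance at most $1/4$. The conditional mean squared difference is therefore at most $D(\hat v_{1:n})+n/2$.

The value of $D$ at $(v(\cdot,t_i))_{i\le n}$ is a limit of its values at eventually constant rational sequences. For convergent sequences this follows by uniform approximation, and for compact $\Theta$ by truncation. Thus $D(\hat v_{1:n})\le D((v(\cdot,t_i))_i)+1$. By the triangle inequality, it remains to show that
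$$
\mathbb E\sup_{\theta\ge0}\Big|\sum_ih(t_i\theta)-n\bar u(\theta)\Big|^2\le Cn. \tag{6}
$$

Fix $\varepsilon\in(0,1)$ and put $M=\varepsilon^{-2}$. The function $h$ is uniformly within $C\varepsilon$ of $h(\min\{\cdot,M\})$, which is a difference of two nondecreasing functions with values in $[0,M]$.

If $f$ is such a function, the dilates $t\mapsto f(t\theta)$ are totally ordered. Group them according to the value of $\mathbb Ef(t\theta)$, using intervals of length $\varepsilon^2/M$. This gives at most $1+\varepsilon^{-6}$ brackets of $L^2(W)$-width at most $\varepsilon$. Hence the class $\{t\mapsto h(t\theta)\}$ is covered by $4\varepsilon^{-12}$ brackets of width $C\varepsilon$.

For a class of $[0,1]$-valued functions, the $L^2$ norm of the supremum of the empirical process is at most a constant times one plus the bracketing entropy integral (van der Vaart and Wellner, 1996, Theorems 2.14.2 and 2.14.5). This proves (6). ∎

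### A.2 A two-point lemma

The oracle is a sum of i.i.d. $[0,1]$-valued variables with mean $\int\bar u\,dG$, so it lies within $\sqrt n/2$ of $n\int\bar u\,dG$ in $L^2$. Le Cam's two-point bound then gives, for $G_\pm\in\mathcal P(\Theta)$,
$$
\mathrm{Reg}_n^*(\Theta)^{1/2}\ge\frac{\sqrt n}2\Big|\int\bar u\,d(G_+-G_-)\Big|\sqrt{1-\mathrm{TV}}-\frac12, \tag{7}
$$
where $\mathrm{TV}$ is the total variation distance between the two laws of the sample.

For a finite signed measure $\Delta$ on $\Theta$, put $f_\Delta(x\mid t)=\int p_x(t\theta)\Delta(d\theta)$. Given a reference $G_0\in\mathcal P(\Theta)$, define
$$
\chi(\Delta)^2=\mathbb E\sum_x\frac{f_\Delta(x\mid t)^2}{f_{G_0}(x\mid t)}.
$$
By (2) and the Cauchy–Schwarz inequality,
$$
|\Delta(\Theta)|\le\chi(\Delta),\qquad\Big|\int(\bar u+g)\,d\Delta\Big|\le\chi(\Delta). \tag{8}
$$

**Lemma A.1.** *If $\Delta(\Theta)=0$, $|\Delta|(\Theta)\le1$ and $\chi(\Delta)\le n^{-1/2}$, then*
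$$
\mathrm{Reg}_n^*(\Theta)^{1/2}\ge\frac{\sqrt n}4\Big|\int\bar u\,d\Delta\Big|-\frac12 .
$$

*Proof.* Take $G_\pm=\Delta_\pm+(1-|\Delta|(\Theta)/2)G_0$. Both dominate $G_0/2$. The squared Hellinger distance for one observation is thus at most $\chi(\Delta)^2/2\le1/(2n)$. Hence $\mathrm{TV}\le2^{-1/2}<3/4$, and (7) applies. ∎

## Appendix B: Proofs of Section 3

We prove Theorem 3.1. By dominated convergence, $\bar u$ is right-continuous, tends to $1/2$ at infinity, and satisfies
$$
\bar u(\theta-)-\bar u(\theta)=\sum_kd_kW(\{k/\theta\}).
$$

*Lower bound.* Apply (7) to the point masses at $\theta$ and $\theta-\eta$, and let $\eta\downarrow0$ with $n$ fixed. Then $\mathrm{TV}\to0$. Taking the supremum over $\theta$ gives $\mathrm{Reg}_n^*(\Theta)^{1/2}\ge(\sqrt nJ-1)/2$.

*Upper bound.* Fix $\varepsilon>0$, and let $\bar\Theta$ be the closure of $\Theta$ in $[0,\infty]$. Each point of $\bar\Theta$ has a relative neighborhood on which $\bar u$ is within $J/2+\varepsilon$ of a constant. A partition of unity gives a continuous function on $\bar\Theta$ within $J/2+\varepsilon$ of $\bar u$.

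Choose $y>0$ with $\bar W(y)>0$. The functions $1$ and $e^{-s\theta}$, $0<s\le2y$, span a dense subspace of $C(\bar\Theta)$. Indeed, a measure annihilating them has a Laplace transform that vanishes on an interval, and it also has total mass zero.

By (4), some admissible $v$ with $\|v\|_*<\infty$ therefore has mean within $J/2+2\varepsilon$ of $\bar u$. Apply Lemma 2.1, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

## Appendix C: Proofs of Section 4

### C.1 Proof of Theorem 4.1

Rescale the exposures so that $\mathbb P(t\ge1)\ge1/2$. The hypothesis implies that all moments of $t$ are finite. Let $G_0$ be the standard exponential distribution, so that $f_{G_0}(x\mid t)=(1+t)^{-1}(1+1/t)^{-x}$.

Suppose that $\mathrm{Reg}_n^*$ is bounded along a subsequence. If $\Delta$ has mass zero and $\chi(\Delta)<\chi'<\infty$, then Lemma A.1 applies to $\Delta/(\chi'\sqrt n)$ for large $n$. Together with (8), this gives a constant $C$, independent of $\Delta$, such that
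$$
\Big|\int g\,d\Delta\Big|\le C\chi(\Delta). \tag{9}
$$

*Extrapolation from the origin.* Fix an integer $k\ge2$, a point $\theta\in(0,1]$, and $0<\eta<\theta/k$. Define $\Delta_\eta$ by letting $\int F\,d\Delta_\eta$ be the error at $\theta$ of the polynomial that interpolates $F$ at $0,\eta,\dots,(k-1)\eta$. This measure has mass zero.

The interpolation weights are $O(\eta^{1-k})$, whereas $g(j\eta)=O(\eta^k)$ by (3) and Markov's inequality. Hence $\int g\,d\Delta_\eta\to g(\theta)$ as $\eta\downarrow0$.

By the Hermite–Genocchi formula, $\int F\,d\Delta_\eta$ is an average of $F^{(k)}$ over $[0,\theta]$, with weights not depending on $F$, times a factor at most $\theta^k/k!$. For $\xi\in[0,1]$, with $p_x=0$ for $x<0$,
$$
\partial_\xi^kp_x(t\xi)=t^k\sum_{j=0}^k(-1)^{k-j}\binom kjp_{x-j}(t\xi),\qquad
\sum_x\frac{p_{x-j}(t\xi)^2}{f_{G_0}(x\mid t)}\le(1+t)(1+1/t)^je^{\xi}.
$$
The inequality uses $p^2\le p$ and the Poisson generating function. Minkowski's inequality now gives
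$$
\chi(\Delta_\eta)\le\sqrt e\,\frac{(2\theta)^k}{k!}\,\{\mathbb E(1+t)^{2k+1}\}^{1/2}.
$$
Combining this with (9) and (3), we obtain for all $y\ge1$
$$
\mathbb P(t\ge y)\le B_ky^{-k},\qquad B_k=C\,\frac{2^k}{k!}\,\|1+t\|_{2k+1}^{k+1/2},
$$
with $C$ independent of $k$. Taking $y=1$ shows that $B_k\ge1/2$. Integrating the tail then gives
$$
\mathbb Et^{k-1}\le1+(k-1)B_k\le(k+1)B_k. \tag{10}
$$

*Comparison of moments.* Eventually $\|t\|_{2k}\le k\|t\|_k$, and iteration gives $\log\|t\|_k=O(\log^2k)$. By log-convexity of moments,
$$
\mathbb Et\le\frac{\mathbb Et^{j+1}}{\mathbb Et^j}\le\Big(\frac{\mathbb Et^{2j}}{\mathbb Et^j}\Big)^{1/j}=e^{O(\log^2j)}.
$$
Shifting the order of a moment in (10) by one therefore changes its $k$-th root by a factor $1+o(1)$. Taking $k$-th roots and using Stirling's formula yields
$$
\|t\|_k\le(1+o(1))\,\frac{2e}k\,(1+\|t\|_{2k}).
$$
Thus $\liminf\Lambda_k\ge1/(2e)$ along the integers, a contradiction. ∎

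### C.2 Proof of Theorem 4.2

Inequality (5) is strict, so we may decrease $\varphi$ slightly and work on the closed sector. Put $\sigma=\sin(\varphi/2)$ and $\gamma=2\sigma^2/A$. Then (5) says that $e\gamma\Lambda_k\ge1/\varrho$ for some $\varrho<1$ and all large $k$.

**Lemma C.1.** *We have* $\displaystyle\int_1^\infty\frac{\mathbb Ee^{-\gamma y/t}}{\bar W(y)^{1/2}}\,\frac{dy}y<\infty$.

*Proof.* Since $w$ is analytic, $\bar W>0$ everywhere. By log-concavity, $V=-\log\bar W(y)$ is a convex function of $\log y$. In particular, $V\ge c\log y$ for large $y$.

Fix a large $y$. Let $2k>0$ be the slope of this convex function at $\log y$, and put $M=ye^{-V/(2k)}$. The tangent inequality gives $\bar W(y')\le(M/y')^{2k}$ for all $y'>0$. Consequently,
$$
\mathbb Et^p\le\frac{2k}{2k-p}M^p\quad(0<p<2k).
$$
Also, since $z^je^{-z}\le(j/e)^j$,
$$
\mathbb Ee^{-\gamma y/t}\le\Big(\frac{j\|t\|_j}{e\gamma y}\Big)^j\quad(j>0).
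$$

If $k\le V^{2/3}$, take $j=p=3k/2$. Then
$$
e^{V/2}\,\mathbb Ee^{-\gamma y/t}\le4\Big(\frac j{e\gamma}\Big)^je^{-V/4}=e^{-V/4+o(V)}.
$$

If $k>V^{2/3}$, take $j=k-1$ and $p=2j$. Using $j\|t\|_j=\|t\|_{2j}/\Lambda_j$ and $V/(2k)\le\sqrt k/2$, we get
$$
e^{V/2}\,\mathbb Ee^{-\gamma y/t}\le\sqrt k\,\varrho^{k-1}e^{V/(2k)}\le e^{-ck}.
$$

In both cases the ratio in the lemma is at most $e^{-cV^{2/3}}$, which is integrable against $dy/y$. ∎

*Continuation of $g$.* The formula
$$
g(\zeta)=\zeta^{-1}\int_1^\infty h_1(\lambda)w(\lambda/\zeta)\,d\lambda
$$
extends $g$ holomorphically to the sector, because the corresponding absolute integrals are bounded there. By analytic continuation, $\zeta^{-1}\int_0^\infty w(\lambda/\zeta)\,d\lambda=1$. For $|\zeta|=r$, Assumption 4.1 therefore gives
$$
|g(\zeta)|\le C\,\mathbb P(Atr\ge1),\qquad|g(\zeta)-\tfrac12|\le C\,\mathbb E\min\{1,(tr)^{-1/2}\}.
$$
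The second bound tends to zero as $r\to\infty$. It is integrable against $dr/(1+r)$, because $\mathbb E|\log t|<\infty$.

*Representation by exponentials.* Let $L$ and $L'$ be the outward rays from the origin with arguments $\varphi$ and $\varphi'=(\pi-\varphi)/2$. Cauchy's formula and conjugation symmetry give, for $\theta>0$,
$$
g(\theta)-\frac12=\frac1\pi\operatorname{Im}\int_L\frac{g(\zeta)-1/2}{\theta-\zeta}\,d\zeta .
$$
For $\zeta\in L$ and $s\in L'$ we have $|e^{-s(\theta-\zeta)}|=e^{-\sigma|s|(\theta+|\zeta|)}$. Insert $(\theta-\zeta)^{-1}=\int_{L'}e^{-s(\theta-\zeta)}ds$ and apply Fubini's theorem:
$$
g(\theta)-\frac12=\frac1\pi\operatorname{Im}\int_{L'}e^{-s\theta}\Big\{m(s)+\frac1{2s}\Big\}ds,\qquad m(s)=\int_Lg(\zeta)e^{s\zeta}d\zeta .
$$

We treat three parts of this integral.

1. On $|s|\le1$, the expression in braces equals $\int_L(g-\frac12)e^{s\zeta}d\zeta$. It is integrable there by the bound on $g-1/2$.
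2. On $|s|>1$, the contour for the term $1/(2s)$ can be rotated onto the real axis. Its contribution is $-(2\pi)^{-1}\operatorname{Re}\int_0^{\varphi'}\exp(-\theta e^{i\vartheta})\,d\vartheta$.
3. The remaining term satisfies
$$
|m(s)|\le C\int_0^\infty\mathbb P(Atr\ge1)e^{-\sigma|s|r}dr=\frac C{\sigma|s|}\,\mathbb Ee^{-\sigma|s|/(At)} .
$$

Together these parts define a complex measure $\mu$ on $\{s\ne0:|\arg s|\le\varphi'\}$ with
$$
g(\theta)=\frac12+\operatorname{Re}\int e^{-s\theta}\mu(ds).
$$
Put $y(s)=|s|/(2\sigma)$. On the support of $\mu$ we have $y(s)\ge|s|^2/(2\operatorname{Re}s)$. Since $\sigma|s|/A=\gamma y(s)$, Lemma C.1 gives
$$
\int\bar W(y(s))^{-1/2}\,|\mu|(ds)<\infty .
$$
In particular $\mu$ is finite, and the representation extends to $\theta=0$ by continuity.

*The solution.* Define
$$
v(x,t)=I(x>0)-\frac12-\operatorname{Re}\int\Big(1-\frac st\Big)^x\,\frac{I(t>y(s))}{\bar W(y(s))}\,\mu(ds). \tag{11}
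$$
By (2) and (4), its mean is $\bar u$. Minkowski's inequality gives $\mathbb E\sup_xv(x,t)^2<\infty$. This proves (a).

For fixed $t$ the integrand is bounded by $1/\bar W(t)$ and tends to zero as $x\to\infty$. So $v$ is admissible. The integral term has finite seminorm $\|\cdot\|_*$ by (4) and Minkowski's inequality.

The term $I(x>0)$ also has finite seminorm, for every $W$. Its conditional mean $1-e^{-t\theta}$ is monotone in $t$ with values in $[0,1]$, so its empirical process is dominated by the Kolmogorov statistic. Lemma 2.1 now proves (b). ∎

### C.3 Proof of Proposition 4.1

Let $t=\mathcal E^Me^Y$, where $M>2$ and $\mathcal E$ is standard exponential. Take $Y$ independent of $\mathcal E$, with density proportional to $e^{-U(y)}$ on $y>0$, where
$$
U(0)=0,\qquad U'(y)=B\exp\sqrt{2y\log2},\qquad B>0.
$$

The density of $\mathcal E^M$ is $M^{-1}t^{1/M-1}\exp(-t^{1/M})$. It satisfies Assumption 4.1 with $\varphi=\pi$ and $A=\cos(\pi/M)^{-M}$. The sector bound is preserved by scale mixtures, and log-concavity is preserved by convolution. So $t$ satisfies the assumption with the same $\varphi$ and $A$.

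For $k\ge B$, put $\ell=\log(k/B)$. The Legendre transform of $U$ is
$$
U^*(k)=\int_B^k\frac{\log^2(z/B)}{2\log2}\,dz=k\,\frac{(\ell-1)^2+1}{2\log2}+O(1).
$$
For large $k$, the integral $\int_0^\infty e^{ky-U(y)}dy$ lies between $ck^{-1}e^{U^*(k)}$ and $e^{U^*(k+1)}$. Hence $\log\|e^Y\|_k=U^*(k)/k+o(1)$, and
$$
\|e^Y\|_{2k}/\|e^Y\|_k\sim\sqrt2\,k/(eB).
$$
Stirling's formula gives $\|\mathcal E^M\|_{2k}/\|\mathcal E^M\|_k\to2^M$. Thus $\Lambda_k\to2^{M+1/2}/(eB)$.

Since $A\to1$ as $M\to\infty$, we can choose $M$ with $A<2e\Lambda$. Then choose $B$ to make the limit equal to $\Lambda$, and apply Theorem 4.2. ∎

## Appendix D: Proofs of Section 5

We prove Theorem 5.1. By rescaling, assume $\beta=1$.

### D.1 Preliminary lemmas

With $\tau=1/\zeta$, the formula
$$
\Gamma(\alpha)\,g(\zeta)=\tau^\alpha\int_1^\infty h_1(\lambda)\lambda^{\alpha-1}e^{-\lambda\tau}d\lambda=\tau^{\alpha-1}\Big\{\sum_{k\ge1}d_kk^{\alpha-1}e^{-k\tau}+\rho(\tau)\Big\} \tag{12}
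$$
extends $g$ holomorphically to $\operatorname{Re}\zeta>0$. The second equality is integration by parts, and $\rho$ is the Laplace transform of a polynomially bounded function. In every half-plane $\operatorname{Re}\tau\ge\kappa_0>0$, the function $\rho$ is bounded, and it tends to zero as $|\tau|\to\infty$ by the Riemann–Lebesgue lemma.

Define
$$
q(\zeta)=\min_{\theta\in\Theta}\frac{|\zeta-\theta|^2}\theta,\qquad\Omega_\varepsilon=\{q<1+\varepsilon\}\quad(\varepsilon\ge0).
$$
The minimum is attained at the point of $\Theta$ nearest to $|\zeta|$. The function $q$ is convex, being a partial minimum of a jointly convex function. So $\Omega_\varepsilon$ is bounded, convex and symmetric about the real axis, and $\Omega_0=\Omega$.

Let $\omega_\varepsilon$ be defined as $\omega$ is, with $\Omega_\varepsilon$ in place of $\Omega$. Extended by zero on $\Theta$, it is subharmonic in $\Omega_\varepsilon$.

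**Lemma D.1.** *Suppose that $0\in\Omega_\varepsilon$. The set $\{\omega_\varepsilon\le\omega_\varepsilon(0)\}$ lies in $\{\operatorname{Re}\zeta>0\}\cup\{0\}$, and its boundary has nonzero curvature at $0$.*

*Proof.* Fix $y_0>0$ and let $\zeta^*$ be the reflection of $\zeta$ in the line $\operatorname{Im}\zeta=y_0$. Consider the part of $\Omega_\varepsilon$ above this line. There $\zeta^*\in\Omega_\varepsilon$, and $\omega_\varepsilon(\zeta^*)-\omega_\varepsilon(\zeta)$ is subharmonic with nonpositive boundary values. Hence it is nonpositive.

Writing $y=\operatorname{Im}\zeta$, it follows that the harmonic function $\partial_y\omega_\varepsilon$ is nonnegative, and so positive, in the upper half of $\Omega_\varepsilon$. It vanishes on the real axis near $0$, and Hopf's lemma gives $\partial_y^2\omega_\varepsilon(0)>0$. This is the assertion about curvature.

Also, $\omega_\varepsilon(iy)>\omega_\varepsilon(0)$ for $y\neq0$. The sublevel set is a closed Jordan domain that contains $\Theta$ and meets the imaginary axis only at its boundary point $0$. ∎

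**Lemma D.2.** *Let $\varepsilon>0$, and let $F$ be bounded and holomorphic on $\Omega_\varepsilon$. Then $F$ is the mean of an admissible $v$ with $\|v\|_*\le C_\varepsilon\sup_{\Omega_\varepsilon}|F|$.*

*Proof.* By Cauchy's formula and Minkowski's inequality, it suffices to treat the kernels $(\theta-\zeta)^{-1}$, uniformly over the convex curve $q(\zeta)=1+\varepsilon/2$.

Let $\theta_0$ attain the minimum in $q(\zeta)$, put $s=1-\bar\zeta/\theta_0$, and define
$$
v(x,t)=s\,e^{s(t-1)\zeta}\Big(1-\frac{s(t-1)}t\Big)^x\,\frac{I(t>1)}{w(t)}.
$$
For $t>1$, the Poisson generating function gives $\psi_\theta(t)=se^{s(t-1)(\zeta-\theta)}/w(t)$ and
$$
E_{t\theta}|v(\cdot,t)|^2\le\frac{|s|^2}{w(t)^2}\exp\big\{(t-1)\big[2\operatorname{Re}\{s(\zeta-\theta)\}+\theta|s|^2\big]\big\}.
$$
The bracket is affine in $\theta$. It equals $-q(\zeta)$ at $\theta_0$ and has slope $|\zeta|^2/\theta_0^2-1$. Since $\theta_0$ is the point of $\Theta$ nearest to $|\zeta|$, the bracket is at most $-q(\zeta)$ on all of $\Theta$.

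The mean of $v$ is therefore $s\int_0^\infty e^{sr(\zeta-\theta)}dr=(\theta-\zeta)^{-1}$. Moreover,
$$
\int_1^\infty t^2e^{-(1+\varepsilon/2)t}\,w(t)^{-1}dt<\infty,
$$
which bounds the first term of $\|v\|_*$. The same integral bounds the second term, because $\sup_\Theta|f|\le|f(a)|+\int_a^b|f'|$ and $\partial_\theta\psi_\theta=-s(t-1)\psi_\theta$. ∎

### D.2 Minimax lower bound

Let $a<1$. Let $Z$ map an annulus $\{1<|\xi|<R\}$ conformally onto $\Omega\setminus\Theta$, with $\omega(Z(\xi))=\log|\xi|/\log R$. Normalize it by $Z(r_0)=0$, where $r_0=R^{\omega(0)}$. Then $Z$ commutes with conjugation. It extends continuously to the unit circle, which it maps into $\Theta$.

*Large Fourier coefficients.* Put $\zeta(\vartheta)=Z(r_0e^{i\vartheta})$ and $\tau(\vartheta)=1/\zeta(\vartheta)$. By Lemma D.1, there are $B,\kappa>0$ with
$$
\tau(\vartheta)=iB/\vartheta+\kappa+O(\vartheta)\qquad(\vartheta\to0).
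$$
Hence $\operatorname{Re}(1/\zeta)\ge\kappa_0>0$ on this curve, apart from the point $0$. That inequality describes a disc, so it also holds inside the curve.

Let $m=\lceil\alpha\rceil$ and $\nu=m+1-\alpha$. By (12), $|\zeta^mg(\zeta)|\le C|\zeta|^\nu$ on and inside the curve. So $\zeta^mg(\zeta)$ is continuous up to the curve. The periodic function $\Psi(\vartheta)=\zeta(\vartheta)^mg(\zeta(\vartheta))$ satisfies $|\Psi(\vartheta)|\le C|\vartheta|^\nu$. Denote its Fourier coefficients by $c_l$.

Fix $\eta\in(0,1)$. Choose a Schwartz function $K$ such that $\hat K(z)=\int K(x)e^{izx}dx$ is supported in $(1-\eta,1+\eta)$ and $\hat K(1)=1$. With $\vartheta_N=\sqrt{B/N}$, we have for each fixed $x$
$$
\tau(\vartheta_N+x/N)=\tau(\vartheta_N)-ix+o(1)\qquad(N\to\infty).
$$
On integrating (12) against $K$, only the term $k=1$ survives, because $\hat K(k)=0$ for $k\ge2$. Dominated convergence, with majorant $C(1+|x|)^\nu|K(x)|$, gives
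$$
\sum_lc_le^{il\vartheta_N}\hat K(l/N)=\int\Psi(\vartheta_N+x/N)K(x)\,dx=\frac{\zeta(\vartheta_N)^\nu}{\Gamma(\alpha)}\big\{d_1e^{-\tau(\vartheta_N)}+o(1)\big\}.
$$
The right side has modulus of order $N^{-\nu/2}$. So for every large $N$ there is an integer $l$ with
$$
(1-\eta)N<l<(1+\eta)N,\qquad|c_l|\ge cN^{-1-\nu/2}. \tag{13}
$$

*The two mixing distributions.* Define a signed measure $\Delta_l$ on $\Theta$ by
$$
\int F\,d\Delta_l=\frac1{2\pi i}\oint_{|\xi|=1}Z(\xi)^mF(Z(\xi))\,\frac{d\xi}{\xi^{l+1}} .
$$
It is real by symmetry, and $|\Delta_l|(\Theta)\le b^m$. Moving the contour to $|\xi|=r_0$ gives $\int g\,d\Delta_l=r_0^{-l}c_l$.

Fix $r\in(r_0,R)$. By compactness, there are a finite set $\Theta_0\subset\Theta$ and $q_0<1$ with the following property: each $\zeta$ on the curve $Z(\{|\xi|=r\})$ satisfies $|\zeta-\theta|^2/\theta\le q_0$ for some $\theta\in\Theta_0$. For this $\theta$,
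$$
\mathbb E\sum_x\frac{|p_x(t\zeta)|^2}{p_x(t\theta)}=\mathbb Ee^{t|\zeta-\theta|^2/\theta}\le(1-q_0)^{-\alpha}.
$$
Let $G_0$ be uniform on $\Theta_0$. Move the contour for the entire functions $\zeta\mapsto p_x(t\zeta)$ to $|\xi|=r$. Minkowski's inequality then gives $\chi(\Delta_l)\le Cr^{-l}$.

By (8), the measure $\Delta=\Delta_l-\Delta_l(\Theta)G_0$ has mass zero and satisfies
$$
|\Delta|(\Theta)\le2b^m,\qquad\chi(\Delta)\le Cr^{-l},\qquad\Big|\int\bar u\,d\Delta\Big|\ge r_0^{-l}|c_l|-Cr^{-l}.
$$
Define $N$ by $r^{(1-\eta)N}=\sqrt n$, and take $l$ from (13). Lemma A.1, applied to a small fixed multiple of $\Delta$, yields
$$
\mathrm{Reg}_n^*(\Theta)^{1/2}+\frac12\ge\sqrt n\,r_0^{-(1+\eta)N}\,n^{-o(1)}.
$$
Letting $\eta\downarrow0$ and $r\uparrow R$ proves that $\mathrm{Reg}_n^*(\Theta)\ge n^{1-\omega(0)-o(1)}$.

### D.3 Upper bounds

If $a>1$, then $q\ge a$ on the closed left half-plane. For small $\varepsilon$, the closure of $\Omega_\varepsilon$ therefore lies in $\operatorname{Re}\zeta>0$, and Lemma D.2 applies to $g$. Take $I(x>0)-\operatorname{Re}v$ in Lemma 2.1. This proves (c).

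Now let $a\le1$ and $\varepsilon>0$, so that $0\in\Omega_\varepsilon$. We approximate $g$ by the classical interpolation method (see Walsh, 1969).

Let $\Phi$ map $\Omega_\varepsilon\setminus\Theta$ conformally onto $\{1<|\xi|<R_\varepsilon\}$, with $|\Phi|=R_\varepsilon^{\omega_\varepsilon}$. Fix $1<r<r_1<R_\varepsilon^{\omega_\varepsilon(0)}$. By Lemma D.1, $g$ is holomorphic on and inside the curve $|\Phi|=r_1$. For an integer $N$, define
$$
P_N(\zeta)=\frac1{2\pi i}\oint\frac{\Phi(z)^N}{z-\zeta}\,dz,
$$
where the contour is any level curve of $|\Phi|$ surrounding $\zeta$. This function is holomorphic on $\Omega_\varepsilon$.

Moving the contour to $|\Phi|=\sqrt r$ shows that $P_N=\Phi^N+O(r^{N/2})$ on $\{|\Phi|\ge r\}$. For large $N$, we thus have $|P_N|\asymp|\Phi|^N$ there, and $|P_N|\le2r^N$ on $\Theta$ by the maximum principle. Set
$$
F_N(\zeta)=\frac1{2\pi i}\oint_{|\Phi|=r_1}\frac{g(z)}{P_N(z)}\,\frac{P_N(z)-P_N(\zeta)}{z-\zeta}\,dz .
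$$
Then $F_N$ is holomorphic on $\Omega_\varepsilon$. Cauchy's formula and the maximum principle give
$$
\sup_\Theta|F_N-g|\le C(r/r_1)^N,\qquad\sup_{\Omega_\varepsilon}|F_N|\le C(R_\varepsilon/r_1)^N .
$$
Choose $N$ with $R_\varepsilon^N\asymp\sqrt n$. Lemmas D.2 and 2.1 yield
$$
\mathrm{Reg}_n(\hat S^{\rm md},\Theta)^{1/2}\le C\sqrt n\,(r/r_1)^N.
$$
Letting $r\downarrow1$ and $r_1\uparrow R_\varepsilon^{\omega_\varepsilon(0)}$, we obtain $\mathrm{Reg}_n(\hat S^{\rm md},\Theta)\le n^{1-\omega_\varepsilon(0)+o(1)}$.

Finally, let $\varepsilon\downarrow0$. Every point of $\partial\Omega$ is within $o(1)$ of a supporting line of $\Omega_\varepsilon$, and it is at distance at least $\sqrt a$ from $\Theta$. Comparison with harmonic measure in a half-disc shows that $\omega_\varepsilon\to1$ uniformly on $\partial\Omega$.

If $a<1$, the maximum principle then gives $\omega_\varepsilon(0)\to\omega(0)$, which with Appendix D.2 proves (a). If $a=1$, then $0\in\partial\Omega$ and $\omega_\varepsilon(0)\to1$, which proves (b). ∎
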